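# How often and how high a first-order method must climb to minimize a smooth convex function at the rate $O(1/N^2)$

Claude

*Autonomous unpublished manuscript*

**1.** This note determines how much monotonicity a method must give up in order to minimize a smooth convex function quickly. Nesterov's method [1] is not relaxational, and in [1] this is presented as a way of keeping iterations cheap. We ask whether it is forced.

We count every point at which a method consults the objective, and call a passage to a point with a larger value an *ascent*. Let the space be an infinite-dimensional Hilbert space, the gradient $L$-Lipschitz, the initial distance to a minimizer at most $R$, and the number of queries $N\ge3$.

- With at most $K<N$ ascents, the best guaranteed error has order $LR^2/(N(K+1))$. Randomization does not help.
- With any number of ascents, each of height at most $\tau LR^2/(4N^2)$, the best guarantee of a deterministic method has order $LR^2e^{-\tau}/N$ for $0\le\tau\le\ln N-\ln\ln N$. It has order $LR^2/N^2$ for $\tau\ge(1+\delta)\ln N$, where $\delta>0$ is fixed.

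Thus every method with rate $O(1/N^2)$ climbs, on some function, at a fixed proportion of its steps. For deterministic methods the threshold height of ascents for this rate is asymptotically $LR^2\ln N/(4N^2)$.

Without restrictions the order $LR^2/N^2$ is classical [1, 2], and the exact constant is known [3, 4]. The monotone accelerated methods [5, 6] obtain a decreasing sequence by rejecting trial points or by line search; here the trial points count too. That relaxation can be too expensive for optimal methods is remarked in [7, §2.2], without a lower bound. The lower bounds above $LR^2/N^2$ known to me for this class and oracle, such as [8, 9], prescribe the form of the iteration. Here its form is arbitrary.

**2.** Fix a point $y_0$ of a Hilbert space $E$. Let $\mathcal F(L,R)$ be the class of convex functions $f$ with $L$-Lipschitz gradient that have a minimizer $x^*$ with $\|x^*-y_0\|\le R$. Write $f^*=f(x^*)$.

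A *method* knows $L,R,N$. It queries $y_0,y_1,\dots,y_{N-1}$ in turn, receives $f(y_k)$ and $f'(y_k)$, and outputs a point $\bar x$, which need not have been queried. Each point may depend arbitrarily on the preceding answers. In a randomized method the points depend measurably on the answers and a random seed. Unused queries repeat the last one. An ascent occurs at step $k$ if $f(y_k)>f(y_{k-1})$, and its *height* is $f(y_k)-f(y_{k-1})$. The letters $c,C$ denote positive absolute constants.

We begin with the number of ascents. For an integer $0\le K<N$, take the method of [1] with longer descents, in the spirit of the ravine scheme [10] and the accelerated proximal method [11].

0) Put $n=\lfloor N/(K+1)\rfloor$, $a_0=1$, $x_{-1}=z_0=y_0$.

1) Iteration $j=0,\dots,K$.

a) Starting at $z_j$, make $n$ gradient steps $y\mapsto y-f'(y)/L$. Call the result $x_j$.

b) Put
$$a_{j+1}=\frac{1+\sqrt{4a_j^2+1}}2,\qquad z_{j+1}=x_j+\frac{a_j-1}{a_{j+1}}(x_j-x_{j-1}).\tag{1}$$

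The output is $\bar x=x_K$.

**Theorem 1.** *Let $0\le K<N$.*

*1) On every $f\in\mathcal F(L,R)$, method (1) makes at most $K$ ascents, and*
$$f(\bar x)-f^*\le\frac{4LR^2}{N(K+1)}.$$

*2) Let $E$ be infinite-dimensional. For every method, deterministic or randomized, there is $f\in\mathcal F(L,R)$ on which, with probability at least $3/4$, either the method makes more than $K$ ascents or*
$$f(\bar x)-f^*\ge\frac{cLR^2}{N(K+1)}.$$

**Proof.** 1) A gradient step $y\mapsto y^+$ does not increase $f$ and satisfies $f(y^+)-f(z)\le\frac L2(\|y-z\|^2-\|y^+-z\|^2)$ for all $z$. Hence ascents can occur only at $z_1,\dots,z_K$, and summation gives
$$f(x_j)-f(z)\le\frac L{2n}\left(\|z_j-z\|^2-\|x_j-z\|^2\right).\tag{2}$$

The rest is the argument of [1]. Put $a_{-1}=0$, $v_{-1}=y_0$ and $v_j=x_{j-1}+a_j(x_j-x_{j-1})$. In (2) take $z=(1-a_j^{-1})x_{j-1}+a_j^{-1}x^*$. Since $a_j^2-a_j=a_{j-1}^2$, convexity yields
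$$a_j^2(f(x_j)-f^*)-a_{j-1}^2(f(x_{j-1})-f^*)\le\frac L{2n}\left(\|v_{j-1}-x^*\|^2-\|v_j-x^*\|^2\right).$$
Sum over $j$, and use $a_K\ge(K+2)/2$ and $n(K+1)\ge N/2$.

2) We smooth a maximum of affine functions, as in [12], and hide its directions at random, as in [13]. The additional ingredient is a sequence of turns at random positions. Each turn, with fixed probability, costs either an ascent or many queries.

For a closed proper convex function $\psi$, put
$$\hat\psi(y)=\min_x\{\psi(x)+\tfrac12\|x-y\|^2\},$$
and let $p(y)$ be the minimizing point. This Moreau envelope is convex, has the 1-Lipschitz gradient $y-p(y)$, and has the same minimum and minimizers as $\psi$. The definition gives the following property.

$(*)$ If a closed convex function $\chi\ge\psi$ coincides with $\psi$ at $p(y)$, then $\hat\chi$ and $\hat\psi$ have the same value and gradient at $y$.

If $\psi$ is 2-Lipschitz, then $\|p(y)-y\|\le2$ and $\psi-2\le\hat\psi\le\psi$. In that case, by $(*)$, the answer at $y$ is unchanged when we take the maximum of $\psi$ and any 2-Lipschitz affine functions whose values at $y$ are at most $\psi(y)-8$.

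a) *The functions.* Put
$$J=32(K+1),\quad n=\lceil N/(K+1)\rceil,\quad M=84n,\quad b_1=2JM.$$
By translation and scaling we may assume $y_0=0$, $L=1$ and $R^2=6Jb_1^2$.

Let $m_1,\dots,m_J$ be independent and uniform on $[0,M]$, and put $b_{j+1}=b_j-m_j$. Independently, let $e_1,\dots,e_{2J+1}$ be a uniformly random orthonormal system in a subspace of large finite dimension $D$. Define
$$\lambda_{2j-1}(x)=b_j\quad(1\le j\le J+1),\qquad \lambda_{2j}(x)=b_j-2m_j+\langle e_{2j-1},x\rangle\quad(1\le j\le J),$$
$$\ell_i(x)=\lambda_i(x)-\langle e_i,x\rangle,\qquad \psi_i(x)=\max\{0,\ 2(\|x\|-R),\ \ell_1(x),\dots,\ell_i(x)\}.$$
All the $\psi_i$ are 2-Lipschitz, and
$$\ell_{2j-1}+\lambda_{2j}=2b_{j+1}.\tag{3}$$

Let $f=\hat\psi_{2J+1}$. The point $x^*=b_1\sum_{i\text{ odd}}e_i+2b_1\sum_{i\text{ even}}e_i$ has norm at most $R$, and every $\ell_i(x^*)\le0$. Therefore $f\in\mathcal F(1,R)$ and $f^*=0$.

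b) *An auxiliary oracle.* Run the method against an oracle that keeps an index $i$, initially $0$. Given a query $y$, it increases $i$ by one for as long as $i\le2J$ and
$$\lambda_{i+1}(y)\ge\psi_i(y)-20.\tag{4}$$
It then answers with the value and gradient of $\hat\psi_i$. Call the vectors $e_l$ with $l>i$ *hidden*.

Let $G$ be the event that $|\langle e_l,y\rangle|\le1$ whenever $y$ is a query or the output, $\|y\|\le8R$, and $e_l$ is hidden at the moment when $y$ is chosen. Fix the seed and all the $m_j$. The event that the index equals $i$ at a given moment is determined by $e_1,\dots,e_i$, and on this event so is the point chosen. Given these vectors, each hidden vector is uniform on the unit sphere of a $(D-i)$-dimensional subspace. By Chebyshev's inequality, $G$ fails with probability at most
$$\frac{64R^2(N+1)(2J+1)}{D-2J-1}.$$
We choose $D$ so that this is at most $1/8$.

On $G$ all the answers are those of $f$. Indeed, if $\|y\|>8R$, all the values $\lambda_l(y)$ and $\ell_l(y)$ are at most $R+1.5\|y\|<\psi_0(y)-20$. The index then does not change, and the answer is correct. Now let $\|y\|\le8R$, and let the index stop at $i\le2J$.

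- If $i=2j-2$, then $\ell_l(y)\le b_j+2<\psi_i(y)-18$ for all $l>i$.
- If $i=2j-1$, then $\ell_{2j}(y)<\psi_i(y)-19$. Also $b_{j+1}<\psi_i(y)-10$ by (3), so $\ell_l(y)\le b_{j+1}+2<\psi_i(y)-8$ for $l>2j$.

In both cases the omitted functions do not affect the answer.

c) *One round.* Round $j\le J$ begins at the query $y_t$ during which the index reaches $2j-1$. It ends at the query $y_s$, $s\ge t$, during which the index reaches $2j$. Call the round *cheap* if it ends, $s-t<n$, and there is no ascent at the steps $t+1,\dots,s$.

Condition on the seed, on all the $e_l$, and on $m_1,\dots,m_{j-1}$. We construct a set $S_j$ of measure at most $3M/2$, determined by these data, such that on $G$ the round can be cheap only if $2m_j\in S_j$.

The data determine whether the round begins and, if so, $t$ and $y_t$. If it does not begin, or if $|\langle e_{2j-1},y_t\rangle|>1$, take $S_j$ empty. Otherwise consider the queries $y_t,y_{t+1},\dots$ that would be made if the index stayed at $2j-1$. They do not depend on $m_j$, and they agree with the actual queries up to and including step $s$. Put
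$$w_k=\hat\psi_{2j-1}(y_k),\qquad \bar w_k=\max\{w_k,\ b_j-M\}.$$
By (4), $\bar w_t\le b_j+20$. Let $T<\min\{t+n,N\}$ be the largest index for which $w_t\ge w_{t+1}\ge\dots\ge w_T$.

Suppose that $G$ holds and the round is cheap. If $s=t$, then $\lambda_{2j}(y_t)\ge\ell_{2j-1}(y_t)-20$, so $2m_j\in[0,22]$.

If $s>t$, the value returned at $y_s$ is at least $\max\{w_s,\lambda_{2j}(y_s)-3\}$ and at most $w_{s-1}$. In particular $s\le T$. Moreover, (4) gives $\lambda_{2j}(y_s)\ge w_s-20$, and together with (3) it gives $\lambda_{2j}(y_s)\ge b_{j+1}-10$. Consequently
$$\bar w_s-20\le b_j-2m_j+\langle e_{2j-1},y_s\rangle\le\bar w_{s-1}+3.$$
For each $s\in\{t+1,\dots,T\}$, this confines $2m_j$ to an interval of length $\bar w_{s-1}-\bar w_s+23$ that does not depend on $m_j$.

Let $S_j$ be the union of these intervals and $[0,22]$. The lengths telescope, so its measure is at most
$$22+(M+20)+23(n-1)\le M+42n=3M/2.$$

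d) *All the rounds.* Since $2m_j$ is uniform on $[0,2M]$, the event $2m_j\in S_j$ has conditional probability at most $3/4$. By the Azuma–Hoeffding inequality, the probability that it occurs for at least $15J/16$ values of $j$ is at most $e^{-9J/128}<1/8$. Thus, with probability at least $3/4$, the event $G$ holds and fewer than $15J/16$ rounds are cheap.

Suppose this happens and there are at most $K$ ascents. The intervals $(t,s]$ of different rounds are disjoint. If all $J$ rounds had ended, at most $K+N/n<J/16$ of them would fail to be cheap, a contradiction. So $e_{2J+1}$ is hidden when $\bar x$ is chosen, and
$$f(\bar x)\ge b_{J+1}-3\ge JM-3.$$
For $\|\bar x\|>8R$ the same bound follows from the term $2(\|x\|-R)$.

Finally, $R^2=24J^3M^2$ and $n\le2N/(K+1)$. Hence
$$f(\bar x)-f^*\ge\frac{R^2}{25J^2M}\ge\frac{cR^2}{N(K+1)}.$$
Averaging gives one choice of the $m_j$ and $e_l$ for which the probability over the seed is at least $3/4$. This completes the proof.

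**3.** We now leave the number of ascents free and bound their height. Consider the deterministic methods whose ascents have height at most $\eta$ on every $f\in\mathcal F(L,R)$. Let $\varepsilon(N,\eta)$ be the infimum of their worst-case errors, and put
$$\tau=\frac{4N^2\eta}{LR^2}.$$

For the upper bound we use ravine steps of prescribed length, a device of Gelfand and Tsetlin [10]. Let $h>0$ and $n\ge1$.

0) Put $x_{-1}=y_0$.

1) Iteration $k=0,\dots,n$.

a) Put $x_k=y_k-f'(y_k)/L$ and $\varphi_k=f(y_k)-\|f'(y_k)\|^2/(2L)$.

b) Stop if $k=n$, or $x_k=x_{k-1}$, or $\|x_k-y_0\|>2R$. Otherwise put
$$y_{k+1}=x_k+h\,\frac{x_k-x_{k-1}}{\|x_k-x_{k-1}\|}.\tag{5}$$

The result $\tilde x$ is the point $x_k$ with the least $\varphi_k$. For assertion 2) below, the method of [1] is then run from $\tilde x$ with a reduced step.

**Theorem 2.** *Let $E$ be infinite-dimensional and $N\ge2$.*

*1) If $0\le\tau\le\ln N$, then*
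$$c\,\frac{e^{-\tau}}N\le\frac{\varepsilon(N,\eta)}{LR^2}\le C\left(\frac{e^{-\tau}}N+\frac\tau{N^2}\right).$$

*2) If $0<\delta\le1$ and $\tau\ge(1+\delta)\ln N$, then, with $C_\delta$ depending only on $\delta$,*
$$\frac c{N^2}\le\frac{\varepsilon(N,\eta)}{LR^2}\le\frac{C_\delta}{N^2}.$$

**Proof.** Assume $y_0=0$ and $L=R=1$. Theorem 1, with $K=N-1$ and with $K=0$, gives $c/N^2\le\varepsilon(N,\eta)\le4/N$. This settles the lower bound in 2) and the upper bound for $\eta=0$. It also allows us to assume that $N$ exceeds an absolute constant, or in 2) a constant depending on $\delta$.

a) *Low ascents limit movement.* Fix a method whose ascents have height at most $\eta$ on the whole class. Let $\psi\ge0$ be closed and convex, with domain in the unit ball and $\psi(0)\le1/N$. Then $f=\hat\psi$ belongs to the class. Run the method on $f$, and put
$$x_k=p(y_k),\qquad d_k=\operatorname{dist}(x_k,\operatorname{conv}\{x_0,\dots,x_{k-1}\}),\quad k\ge1.$$

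Fix $k$, and let $\chi$ equal $\psi$ on this convex hull and $+\infty$ outside it. Then $\hat\chi$ also belongs to the class. By $(*)$ it gives the same answers at $y_0,\dots,y_{k-1}$, so the method makes the same query $y_k$. Strong convexity of the problem defining $p(y_k)$ gives
$$f(y_k)+\tfrac12d_k^2\le\hat\chi(y_k)\le f(y_{k-1})+\eta.$$
Summing, we obtain $\sum d_k^2\le S^2/N$, where $S=\sqrt{2+\tau/2}$. Therefore
$$d_k\le S/\sqrt N,\qquad \sum_{k=1}^{N-1}d_k\le S.\tag{6}$$

b) *The lower bound in 1).* Put
$$\lambda=N^{-1/4},\quad q=1-\lambda,\quad v=\frac S{\tau+8},\quad b=(1+q)v,\quad s=\lambda v-\frac S{\sqrt N},\quad J=\lfloor S/s\rfloor+1.$$
For large $N$ we have $s>0$ and $J\lambda\le\tau+8+o(1)$, uniformly in $0\le\tau\le\ln N$. Also $v^{-2}=(2S+4/S)^2\ge2\tau+24$. Hence, for large $N$,
$$v^2(5+2J\lambda)\le1,\qquad q^J\ge e^{-\tau-9}.\tag{7}$$

We choose orthonormal vectors $e_0,\dots,e_J$ successively. Put
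$$u_0=e_0,\qquad u_j=qu_{j-1}+\sqrt{1-q^2}\,e_j,\qquad \ell_j(x)=\frac{q^j}N\left(1-\frac{\langle u_j,x\rangle}b\right).$$
The $u_j$ are unit vectors. Let $\psi_j=\max\{0,\ell_0,\dots,\ell_j\}$ on the unit ball and $+\infty$ outside it.

In the run on $\hat\psi_j$, let $t_j$ be the first $k$ with $\langle u_j,x_k\rangle\ge v$, and let $t_j=N$ if there is none. Since $\|x_0\|^2\le2/N<v^2$, we have $t_0\ge1$. Choose $e_{j+1}$ orthogonal to $e_0,\dots,e_j$ and to the points $x_k$, $k<t_j$, of this run. At these points
$$\langle u_{j+1},x_k\rangle=q\langle u_j,x_k\rangle<qv,\qquad \ell_j(x_k)-\ell_{j+1}(x_k)=\frac{\lambda q^j}N\left(1-\frac{\langle u_j,x_k\rangle}v\right)>0.$$
By $(*)$, the runs on $\hat\psi_j$ and $\hat\psi_{j+1}$ receive the same answers for $k<t_j$, and $t_{j+1}\ge t_j$.

Suppose $t_J<N$. In the run on $\hat\psi_{j+1}$, the quantity $\max_{i\le k}\langle u_{j+1},x_i\rangle$ grows by at most $d_k$ at step $k$. It is below $qv$ at $k=t_j-1$ and at least $v$ at $k=t_{j+1}$. Bounding the last increment by (6), we get
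$$\sum_{t_j\le k<t_{j+1}}d_k\ge s.$$
These $d_k$ are the same in the run on $\hat\psi_J$. Summing over $j<J$ and using (6) gives $Js\le S$, contrary to the choice of $J$.

Thus $t_J=N$, and throughout the run on $\hat\psi_J$,
$$\psi_J(x_k)\ge\frac{q^J}N\cdot\frac q{1+q}\ge\gamma,\qquad\text{where }\gamma=\frac{q^J}{3N}.$$
Choose a unit vector $e$ orthogonal to all the $e_j$, to all the $x_k$ of this run, and to its output $\bar x$. Let $f$ be the envelope of $\max\{\psi_J(x),\ \gamma(1-\langle e,x\rangle/v)\}$. By $(*)$ the run is unchanged. Comparison with the envelope of the added affine function gives, for large $N$,
$$f(\bar x)\ge\gamma-\frac{\gamma^2}{2v^2}\ge\frac\gamma2.$$

All the affine functions used vanish at
$$x^*=be_0+b\sqrt{\frac{1-q}{1+q}}\,\sum_{j=1}^Je_j+ve,$$
and $\|x^*\|^2\le v^2(5+2J\lambda)\le1$. So $f^*=0$, and by (7) the error is at least $e^{-\tau-9}/(6N)$.

c) *An estimate for method (5).* Take $h=\sqrt{2\eta}$. Smoothness gives $f(z)\le\varphi_k+\frac12\|z-x_k\|^2$ for all $z$. Hence $f(\tilde x)\le\min\varphi_k$ and $f(y_{k+1})\le f(y_k)+\eta$. We claim that
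$$\min_k\varphi_k-f^*\le6h^2+3e^8\,\frac{1+nh^2}{2n}\exp\left(-\frac{2n^2h^2}{1+nh^2}\right).\tag{8}$$

To prove this, divide distances by $h$ and values by $h^2$. The ravine step then has length 1, and the initial distance is at most $\rho=1/h$. Put $\mu_k=\varphi_k-f^*-1$, $\mu=\min\mu_k$ and $V=(\rho^2+n)/(2n)$. It suffices to show that $\mu\ge5$ implies $\mu-4\le3e^8Ve^{-n/V}$.

We use the standard inequality [7, Theorem 2.1.5]
$$f(z)\ge f(y)+\langle f'(y),z-y\rangle+\tfrac12\|f'(z)-f'(y)\|^2.$$
With $y=y_k$ and with $z=y_{k-1}$ or $z=x^*$, it reads
$$\varphi_{k-1}\ge\varphi_k+\langle f'(y_k),x_{k-1}-x_k\rangle,\qquad f^*\ge\varphi_k+\langle f'(y_k),x^*-x_k\rangle.\tag{9}$$
Put
$$\sigma_k=\|x_k-x_{k-1}\|,\quad r_k=\|x_k-x^*\|,\quad Z_k=\sigma_k+\langle x_k-x_{k-1},x^*-x_k\rangle,\quad W_k=Z_k/\sigma_k.$$
The second inequality in (9) gives $\sigma_0>0$ and $W_0>0$. Also $r_0\le\rho$.

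For $k\ge1$ we have $f'(y_k)=(x_{k-1}-x_{k-2})/\sigma_{k-1}-(x_k-x_{k-1})$. Substituting this in (9), and expanding $r_{k-1}^2$, we obtain
$$\mu_{k-1}-\mu_k\ge\sigma_k^2-\sigma_k,\qquad Z_k\ge W_{k-1}+\mu_k,\qquad r_{k-1}^2-r_k^2\ge2Z_k-1.\tag{10}$$
By induction, $Z_k>\mu$, the numbers $\sigma_k$ and $W_k$ are positive, and $r_k\le\rho$. So the method does not stop before $k=n$.

Moreover $\sum_{k=1}^nZ_k\le nV$, and hence $V>\mu$. Put $\zeta_k=Z_k/V$ and $I=\{1\le k\le n:\zeta_k<2\}$. Then
$$n\le\sum_{k\in I}(2-\zeta_k).\tag{11}$$

Consider $P_k=\mu_k-\ln(W_k/V)=\mu_k+\ln\sigma_k-\ln\zeta_k$. From (10) and $1-1/t\le\ln t\le t-1$,
$$P_{k-1}-P_k\ge\sigma_k^2-\sigma_k-\ln\sigma_k+\ln\frac{Z_k}{W_{k-1}}\ge(\sigma_k-1)^2+\frac{\mu_k}{Z_k}.\tag{12}$$

If $k\in I$, then $W_{k-1}<2V$, so $P_{k-1}\ge\mu-1$. If also $k<n$, then $\ln\sigma_{k+1}\le\mu_k-\mu_{k+1}$ and $\zeta_{k+1}\ge1/V$ give $P_{k+1}\le\mu_k+\ln V\le3V$. Discard the first two elements of $I$ and the last one. For the remaining $k$, the intervals $[P_k,P_{k-1}]$ lie in $[\mu-1,3V]$ and have disjoint interiors. By (12), at most $3V$ of them have $\sigma_k>2$.

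Take a remaining $k$ with $\sigma_k\le2$. For $t\in[P_k,P_k+\mu_k/Z_k]$ we have
$$0<t-3\le\mu_k-\ln\zeta_k-1\le\frac{\mu_k}{\zeta_k(2-\zeta_k)}.$$
The last inequality is immediate if $\zeta_k\ge1/e$. For $\zeta<1/e$ it follows from $\zeta(2-\zeta)<0.61$ and $2\zeta(-\ln\zeta-1)\le2e^{-2}<0.28$. Consequently
$$\int_{P_k}^{P_{k-1}}\frac{dt}{t-3}\ge\frac{2-\zeta_k}V.$$
Each other term in (11) is at most 2. Therefore
$$\frac nV\le\frac6V+6+\ln\frac{3V}{\mu-4}\le8+\ln\frac{3V}{\mu-4},$$
which proves (8).

d) *The upper bounds.* Return to the units $L=R=1$, in which $h^2=\tau/(2N^2)$. For $\tau\le\ln N$, take $n=N-1$ and output $\tilde x$. The exponent in (8) is $-\tau+O(1)$, and the upper bound in 1) follows.

For 2) we may decrease $\eta$ so that $\tau=(1+\delta)\ln N$. Take $n=\lceil(1-\delta/4)N\rceil$. Since $(1+\delta)(1-\delta/4)^2\ge1+\delta/8$, estimate (8) gives, for large $N$,
$$\Delta:=f(\tilde x)-f^*\le7h^2=14\eta.$$
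A gradient step does not increase the distance to $x^*$, so the stopping rule ensures $\|\tilde x-x^*\|\le3+h\le4$. A query at $\tilde x$ is not an ascent, because $f(\tilde x)\le\min\varphi_k$.

At least $\delta N/5$ queries remain. Spend them on scheme (1) started at $\tilde x$, with one gradient step of size $1/A$ per iteration, where $A=42^2$. The proof of Theorem 1, with $A$ in place of $L$, bounds the final error by $C/(\delta N)^2$.

It remains to bound the ascents in this stage. Take $z=x_{j-1}$ in (2). The extrapolation coefficients lie in $[0,1]$, so by induction
$$f(x_j)-f^*+\tfrac A2\|x_j-x_{j-1}\|^2\le\Delta.$$
Hence $\|f'(x_j)\|^2\le2\Delta$ and $\|z_{j+1}-x_j\|^2\le2\Delta/A$. It follows that
$$f(z_{j+1})-f(z_j)\le f(z_{j+1})-f(x_j)\le\frac{2\Delta}{\sqrt A}+\frac\Delta A\le\frac{3\Delta}{42}\le\eta.$$
This completes the proof.

We close with three remarks.

a) The usual quadratic examples cannot give these lower bounds. On a quadratic function, the gradients collected by $N$ gradient steps span a Krylov subspace, from which one can form the output of the method of [1] with step $1/L$. The error $O(LR^2/N^2)$ is therefore attained on quadratics without any ascent.

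b) Suppose a deterministic method in infinite dimension guarantees the error $BLR^2/N^{1+\theta}$, with fixed $B$ and $0<\theta\le1$. Then it makes at least $cN^\theta/B-1$ ascents on some function, and on some function it makes an ascent of height at least $(\theta/4-o(1))LR^2\ln N/N^2$. This also applies to methods without a ravine step, such as gradient descent with the silver step sizes [14], for which $\theta\approx0.27$.

c) For $\tau$ between $\ln N-\ln\ln N$ and $(1+o(1))\ln N$, Theorem 2 determines $\varepsilon(N,\eta)$ only up to a factor $O(\ln N)$. Randomized methods in Theorem 2, and strongly convex functions in both theorems, are not treated here.

**Literature**

1. Nesterov Yu. E. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR, 269, 1983.
2. Nemirovsky A. S., Yudin D. B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
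3. Kim D., Fessler J. A. Optimized first-order methods for smooth convex minimization. Math. Program., 159, 2016.
4. Drori Y. The exact information-based complexity of smooth convex minimization. J. Complexity, 39, 2017.
5. Beck A., Teboulle M. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Trans. Image Process., 18, 2009.
6. Nesterov Yu., Gasnikov A., Guminov S., Dvurechensky P. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw., 36, 2021.
7. Nesterov Yu. Introductory Lectures on Convex Optimization. Kluwer, 2004.
8. Arjevani Y., Shamir O. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.
9. Ma J., Chen Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
10. Gelfand I. M., Tsetlin M. L. The principle of nonlocal search in automatic optimization systems. Dokl. Akad. Nauk SSSR, 137, 1961.
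11. Güler O. New proximal point algorithms for convex minimization. SIAM J. Optim., 2, 1992.
12. Guzmán C., Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 31, 2015.
13. Woodworth B., Srebro N. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
14. Altschuler J. M., Parrilo P. A. Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.
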